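\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\nb}{\operatorname{nb}}
\newcommand{\vol}{\operatorname{vol}}

\title{Selecting a sparsest linear Gaussian causal model with hidden confounding takes exponentially many samples, even for random parameters}
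\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear Gaussian structural equation models with correlated errors, the representations with the fewest directed and bidirected edges generically determine the algebraic equivalence class of a bow-free generating graph, even when competing graphs contain bows. We study the cost of this principle in samples as the number $p$ of variables grows. We exhibit graphs of maximum degree eight, and boxes of well-conditioned parameters with side lengths independent of $p$, in which every covariance is exponentially close to one with fewer edges. From $n$ observations, penalized likelihood then selects on the order of $p/\log n$ edges too few. With parameters drawn at random, no estimator can choose reliably between the generating graph and its sparser competitors until $\log n$ is of order $p$. For dense graphs the required order rises to $p^2$. Conversely, we bound the distance from a random ancestral model to all competing mixed graphs. The resulting upper bounds on $\log n$ match the lower bounds up to a constant factor in the sparse case and a logarithmic factor in the dense case. In the sparse case the cost is due to bows: for the same covariances, with weak correlations, $O(\log p)$ observations suffice against bow-free competitors of the same maximum degree.
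\end{abstract}

\section{Introduction}\label{sec:intro}

Parsimony is the usual way to choose among causal graphs that explain the same covariance. Under hidden confounding the candidates are mixed graphs, and parsimony favors the one with the fewest edges of either kind. This paper asks how many observations that choice requires when there are many variables.

The model is
\begin{equation}\label{eq:model}
X=B^TX+\epsilon,\qquad \epsilon\sim N(0,\Omega),\qquad
\Phi(B,\Omega)=(I-B)^{-T}\Omega(I-B)^{-1},
\end{equation}
on $p$ variables. The graph of $\theta=(B,\Omega)$ has an edge $u\to v$ when $B_{uv}\ne0$ and an edge $u\leftrightarrow v$ when $\Omega_{uv}\neq0$, and it has no directed cycle. A pair joined by edges of both kinds is a \emph{bow}.

\citet{asiaee2026} proved that the sparsest representations of a generic covariance lie in the algebraic equivalence class of the generating graph. The generating graph may be bow-free or, more generally, generically identifiable, and the competitors are unrestricted. They also showed that a penalized likelihood selects this class consistently when $p$ is fixed. For growing $p$ they give a lower bound of order $\log p$ on the sample size, and a sufficient condition that involves the unknown distance from the true covariance to the competing models. They leave the gap between the two open.

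Selection is certainly hard near special parameter values, such as those at which two paths almost cancel. Genericity is meant to set such values aside, so the question that matters concerns typical parameters. The following example shows that competitors with bows can cause trouble there too.

\begin{example}[Trading an error correlation for an effect]\label{ex:trade}
Let $x,y^0,y^1$ be correlated variables with no causal effects among them, so that their graph is a bidirected triangle. If we postulate an effect $x\to y^0$ of size $s$, the error of $y^0$ becomes $y^0-sx$. The value $s=\sigma(y^0,y^1)/\sigma(x,y^1)$, where $\sigma$ denotes covariance, makes this error uncorrelated with $y^1$. We obtain the instrumental-variable graph, which has a bow and again three edges.

Now take a sequence of $T$ such triples, with correlations between neighbors. The error constructed in one triple can serve as the instrument in the next. Each triple gains a directed edge and loses a bidirected one, and the last triple loses a second bidirected edge if one further equation holds. For a given choice of $y^0$ or $y^1$ in each triple, this equation fails generically. There are $2^T$ choices, however, and one of them may come very close to satisfying it.
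\end{example}

We show that, on a whole box of parameters, some choice always comes exponentially close. The sample size needed for class selection is then exponential in the number of edges, and we give upper bounds of the same form.

\subsection{Related work}\label{sec:related}

Algebraic equivalence was introduced by \citet{ommen2017}. Sparsest representations of directed acyclic graphs are studied by \citet{vandegeer2013} and \citet{raskutti2018}, and score-based search over bow-free graphs by \citet{nowzohour2017}. High-dimensional guarantees for structure learning rest on separation assumptions such as strong faithfulness \citep{kalisch2007,colombo2012}.

Several results explain why some assumption is needed. \citet{robins2003} rule out uniform consistency, using parameters near cancellations. \citet{uhler2013} show that strong faithfulness excludes a large set of parameters. \citet{evans2020} shows that models with high-order contact are hard to distinguish near their intersection. Our approximation theorem holds at every point of a box, and our lower bounds hold for every estimator under uniformly random parameters, as in smoothed analysis \citep{spielman2004}. The conditioning of causal effects in a known graph is studied by \citet{schulman2016} and \citet{sankararaman2019}. All the models in our bounded-degree examples are well conditioned, so the difficulty lies in selection alone.

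The proofs use several known devices. Changes of variables along nested neighborhoods appear in \citet{drton2008} and \citet{draisma2013}. Our covering argument is a greedy expansion in a non-integer base \citep{renyi1957}. The second-moment calculations adapt those for self-similar measures \citep{peres1996,jordan2007} and random subset sums \citep{karmarkar1986}, within the chi-square method for testing \citep{ingster2003}. What is new, to our knowledge, is that bounded-degree causal graphs realize such expansions at no cost in edges, together with the resulting bounds on the sample size.

\subsection{Our contributions}\label{sec:contributions}

First, we construct generating graphs of maximum degree eight for which every covariance in a box is within $e^{-cp}$ of a representation with fewer edges. Penalized likelihood therefore falls short of the generating edge count by an amount of order $p/\log n$ (Theorem~\ref{thm:approx} and Corollary~\ref{cor:fail}).

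Second, no other estimator removes the obstruction. With random parameters, the generating graph cannot be tested against its sparser competitors, and the competitors cannot be told apart, unless $\log n$ is of order $p$ (Theorem~\ref{thm:lower}). For dense graphs the testing problem requires $\log n$ of order $p^2$ (Theorem~\ref{thm:dense}).

Third, we prove a quantitative form of generic identification for every ancestral generating graph, against all competitors (Theorem~\ref{thm:upper}). On the bounded-degree examples it shows that both orders, $\log n\asymp p$ and $p/\log n$, are exact.

Fourth, on the same examples with weak correlations, excluding bows reduces the sample size to $O(\log p)$ (Proposition~\ref{prop:bowfree}).

\subsection{Organization}

Section~\ref{sec:background} defines the estimator and the separations. Section~\ref{sec:approx} constructs the sparser approximations, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:upper} the upper bounds. Section~\ref{sec:discussion} states what remains open. The Supplementary Material, which follows the discussion, contains the full proofs.

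\section{Background and problem formulation}\label{sec:background}

\subsection{Mixed graphs and algebraic equivalence}

For an acyclic mixed graph $H$ with $e(H)$ edges, the model $\M_H$ consists of the matrices $\Phi(\theta)$ with $\theta$ supported in $H$ and $\Omega\succ0$. Its complex Zariski closure is $\V_H$, and two graphs are \emph{algebraically equivalent} when these varieties agree. The variety $\V_H$ is irreducible and has dimension at most $p+e(H)$, with equality if $H$ is bow-free \citep[Lemma~1]{asiaee2026}. We write $G(\theta)$ for the graph of $\theta$ and $e(\theta)$ for its number of edges. The generating graph $G^*$ has $e^*$ edges, parameter $\theta^*$ and covariance $\Sigma^*$. If $G^*$ is bow-free, a graph with fewer than $e^*$ edges is never equivalent to it.

A graph is \emph{ancestral} if no bidirected edge joins a vertex to one of its ancestors \citep{richardson2002}. Ancestral graphs are bow-free. They include directed acyclic graphs, and also \emph{covariance graphs}, whose edges are all bidirected. The model of a covariance graph $G$ is the positive definite part of the linear space $\cL_G$ of symmetric matrices that vanish on nonadjacent pairs.

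The \emph{degree} of a vertex is its number of neighbors, and $\nb(v)$ consists of $v$ and its neighbors. If $\eta_v$ denotes column $v$ of $I-B$ and $\Sigma=\Phi(\theta)$, then $\Omega_{uv}=\eta_u^T\Sigma\eta_v$.

\subsection{Penalized likelihood and separation}

Fix $M\ge25$, and let $\K$ be the set of parameters with acyclic $B$, $|B_{uv}|\le M$ and $M^{-1}I\preceq\Omega\preceq MI$. The letters $c$ and $C$ denote positive constants that depend at most on $M$ and may change from line to line.

Let $S$ be the second-moment matrix of $n$ independent observations from $N(0,\Sigma^*)$, and put
\[
\ell_S(\Sigma)=\tfrac12\log\det\Sigma+\tfrac12\operatorname{tr}(\Sigma^{-1}S),
\qquad A(S)=\ell_S(\Sigma^*)-\ell_S(S).
\]
Let $\varphi:[0,\infty)\to[0,1]$ satisfy $\varphi(0)=0$, and let $P(\theta)$ be the sum of $\varphi$ over the magnitudes of the edge coordinates of $\theta$. We consider minimizers $\widehat\theta$ over $\K$ of
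\begin{equation}\label{eq:criterion}
\ell_S(\Phi(\theta))+\lambda P(\theta).
\end{equation}
The \emph{selected graph} $\widehat G$ consists of the coordinates of $\widehat\theta$ at which $\varphi$ equals one. This covers the \emph{edge-count penalty} $P(\theta)=e(\theta)$. It also covers the quasi-MCP penalty of \citet{asiaee2026}, followed by deletion of the coordinates below its threshold.

\begin{definition}[Separations]\label{def:sep}
Let
\begin{align*}
\Delta_0&=\inf\{\|\Phi(\theta)-\Sigma^*\|_F:\theta\in\K,\ e(\theta)\le e^*,\ \V_{G(\theta)}\ne\V_{G^*}\},\\
\Delta_k&=\inf\{\|\Phi(\theta)-\Sigma^*\|_F:\theta\in\K,\ e(\theta)\le e^*-k\},\qquad k\ge1.
\end{align*}
\end{definition}

For bow-free $G^*$ we have $\Delta_0\le\Delta_1\le\cdots$. Generic identification says that $\Delta_0>0$ for almost every parameter. Up to the choice of domain, $\Delta_0$ is the separation in Theorem~11 of \citet{asiaee2026}.

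\begin{problem}
Determine how the separations, and the number of observations needed to select the generating class, depend on $p$ and $e^*$ when the generating parameter is drawn at random.
\end{problem}

\section{Sparser approximations of a sparse model}\label{sec:approx}

\subsection{Trading edges along a ladder}\label{sec:ladder}

A postulated effect $w\to v$ creates no new error correlations if every neighbor of $w$ is already a neighbor of $v$.

\begin{lemma}\label{lem:nested}
Let $G$ be a covariance graph, and let $B$ be acyclic with $B_{wv}\neq0$ only if $\nb(w)\subseteq\nb(v)$ in $G$. Then a symmetric matrix $\Sigma$ belongs to $\cL_G$ if and only if $(I-B)^T\Sigma(I-B)$ does.
\end{lemma}

\begin{definition}[Ladder and parameter box]\label{def:ladder}
For $T\ge2$, the \emph{ladder} $L_T$ is the covariance graph on the $p=3T$ vertices $x_i,y_i^0,y_i^1$, $1\le i\le T$, in which two vertices are adjacent if their subscripts differ by at most one and they are not both $x$-vertices. It has $11T-8$ edges and maximum degree at most eight. For $\alpha,\beta\in\{0,1\}$ write
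\begin{gather*}
t_i=\sigma(y_i^0,y_i^1),\qquad f_i^\alpha=\sigma(x_i,y_i^\alpha),\\
a_i^{\alpha\beta}=\sigma(y_i^\alpha,y_{i+1}^\beta),\qquad
b_i^\beta=\sigma(x_i,y_{i+1}^\beta),\qquad
g_i^\alpha=\sigma(y_i^\alpha,x_{i+1}).
\end{gather*}
For $0<\rho\le10^{-3}$, the box $\cB\subset\cL_{L_T}$ consists of the matrices with variances in $[0.9,1.1]$, with $t_i\in[4\rho,8\rho]$, and with
\[
a_i^{\alpha0},\ a_i^{\alpha1},\ b_i^\beta,\ g_i^\alpha,\ f_i^\alpha
\quad\text{within $\rho/100$ of}\quad
9\rho,\ 11\rho,\ 2\rho,\ 3\rho,\ 3\rho,
\]
respectively.
\end{definition}

These are covariances of a trivariate moving-average process of order one with time-varying coefficients. Their eigenvalues lie in $[0.8,1.2]$, and every edge has covariance at least $\rho$.

The competitors are indexed by words $\pi=(\pi_j,\dots,\pi_k)$ of zeros and ones, where $1\le j<k\le T$. The graph $H_\pi$ is obtained from $L_T$ by
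\begin{itemize}
\item adding $x_i\to y_i^{\pi_i}$ for $j\le i\le k$;
\item deleting $y_i^{\pi_i}\leftrightarrow y_{i+1}^{\pi_{i+1}}$ for $j\le i<k$;
\item deleting $y_j^0\leftrightarrow y_j^1$ and $y_k^0\leftrightarrow y_k^1$.
\end{itemize}
It has one edge fewer than $L_T$ and no new adjacencies.

Since $\nb(x_i)\subseteq\nb(y_i^\alpha)$, Lemma~\ref{lem:nested} gives $\M_{H_\pi}\subseteq\cL_{L_T}$. Let $s_i$ be the coefficient of $x_i\to y_i^{\pi_i}$. Because $\sigma(x_i,x_{i+1})=0$, the entries of $(I-B)^T\Sigma(I-B)$ on the deleted edges are
\[
t_j-f_j^{1-\pi_j}s_j,\qquad
a_i^{\pi_i\pi_{i+1}}-b_i^{\pi_{i+1}}s_i-g_i^{\pi_i}s_{i+1},\qquad
t_k-f_k^{1-\pi_k}s_k.
\]
Suppose the entries $f$ and $g$ are nonzero. Setting all but the last of these expressions to zero determines the coefficients:
\begin{equation}\label{eq:recursion}
s_j=\frac{t_j}{f_j^{1-\pi_j}},\qquad
s_{i+1}=\psi_i^{\pi_i\pi_{i+1}}(s_i),\qquad
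\psi_i^{\alpha\beta}(s)=\frac{a_i^{\alpha\beta}-b_i^\beta s}{g_i^\alpha}.
\end{equation}
A positive definite $\Sigma\in\cL_{L_T}$ with nonzero entries $f$ and $g$ thus lies in $\M_{H_\pi}$ exactly when
\begin{equation}\label{eq:constraint}
t_k=h_\pi,\qquad\text{where } h_\pi=f_k^{1-\pi_k}s_k.
\end{equation}
In particular, $H_\pi$ is generically identifiable, and its variety is a hypersurface in that of $L_T$.

\subsection{Approximation throughout the box}

\begin{theorem}[Sparser approximations]\label{thm:approx}
Let $G^*=L_T$ and $\Sigma^*\in\cB$. For $2\le l\le T$ and $q=\lfloor T/l\rfloor$, there is $\theta\in\K$ with
\[
e(\theta)\le e^*-q,\qquad \|\Phi(\theta)-\Sigma^*\|_F\le\sqrt q\,(0.68)^l.
\]
Its graph has maximum degree at most eight, and its nonzero directed coefficients lie in $[0.9,3.1]$. In particular, $\Delta_0\le\Delta_1\le(0.68)^{p/3}$ throughout $\cB$.
\end{theorem}

In words, any stretch of $l$ triples can give up an edge at a cost in fit that is exponentially small in $l$. The reason is that on $\cB$ the maps in \eqref{eq:recursion} are close to
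\[
s-2\ \longmapsto\ \pm\tfrac13-\tfrac23(s-2),
\]
where the next letter of $\pi$ sets the sign. The word is therefore a digit expansion of $s_k-2$ in base $-3/2$. Two digits are more than this base requires, so every target in an interval has an expansion, even after the maps are perturbed. Section~S2 gives the proof.

\begin{corollary}[Failure of penalized likelihood]\label{cor:fail}
Let $G^*=L_T$ and $\Sigma^*\in\cB$.

\textup{(i)} If $\|S-\Sigma^*\|_F\le1/2$ and $A(S)\le\lambda$ with $0<\lambda\le1/2$, then every minimizer of \eqref{eq:criterion} satisfies
\[
e(\widehat G)\le e^*+3-\frac{p}{10\log(p/\lambda)}.
\]

\textup{(ii)} Suppose that $\cB$ contains every matrix of $\cL_{L_T}$ within Frobenius distance $\gamma$ of $\Sigma^*$, and that $\|S-\Sigma^*\|_F\le c\gamma$. For the edge-count penalty and any $\lambda>(0.68)^{p/3}$, no minimizer has a graph algebraically equivalent to $G^*$.
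\end{corollary}

The condition $A(S)\le\lambda$ prevents overfitting and is also required by the finite-sample theorem of \citet{asiaee2026}. Part~(ii) covers smaller penalties, including the Bayesian information criterion. For $p=300$, that criterion misses the class from the point where $S$ is accurate until $n$ exceeds $10^{16}$.

\begin{remark}[No separation assumption helps]
One usually restores uniform consistency by discarding the parameters with small separation. On $\cB$, requiring $\Delta_0>(0.68)^{p/3}$ discards all of them. The competitors are not degenerate either. The maps in \eqref{eq:recursion} are contractions, so on $\cB$ the parameters of $H_\pi$ are Lipschitz functions of the covariance, with a constant that does not depend on $p$.
\end{remark}

\section{Lower bounds for every estimator}\label{sec:lower}

An estimator could avoid Corollary~\ref{cor:fail} by favoring $L_T$. The graphs $H_\pi$ are also legitimate generating graphs, however, since they are generically identifiable and so are covered by Remark~2 of \citet{asiaee2026}. We now show that no estimator handles all of these graphs at once.

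\subsection{Graphs of bounded degree}

Let $\Pi$ be the set of words $(\pi_1,\dots,\pi_T)$ with $\pi_{T-1}=\pi_T=1$. Let $\xi$ list all coordinates of $\cB$ other than $t_T$, and draw $\xi$ uniformly. We write $\PP_0$ for the law of $n$ observations when $t_T$ is also uniform, so that $\Sigma^*$ is uniform on $\cB$. We write $\PP_\pi$ for their law when $t_T=h_\pi(\xi)$. In that case the generating graph is $H_\pi$, and its parameter has a density, because it is a smooth invertible function of $\xi$. Let $\overline\PP$ be the average of $\PP_\pi$ over $\Pi$.

\begin{theorem}[Class selection with random parameters]\label{thm:lower}
Let $T\ge10$.

\textup{(i)} For every event $E$ determined by the sample,
\[
\overline\PP(E)\le C\sqrt{\PP_0(E)}+C\sqrt n\,2^{-T}.
\]

\textup{(ii)} The graphs $H_\pi$, $\pi\in\Pi$, are pairwise algebraically inequivalent, and every graph estimator $\widetilde G$ satisfies
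\[
\frac1{|\Pi|}\sum_{\pi\in\Pi}\PP_\pi(\V_{\widetilde G}=\V_{H_\pi})\le Cn^{1/4}2^{-T/2}.
\]
\end{theorem}

Thus $n$ must be at least of order $4^{p/3}$. By part~(i), with fewer observations a procedure that rarely reports fewer than $11T-8$ edges under the ladder also rarely does so when that report is correct. By part~(ii), knowing the number of edges does not make the class recoverable.

In many selection problems the sample size grows with the logarithm of the number of candidates. Here it grows with the square of that number, because the candidates are hypersurfaces in one common model and a single scalar must distinguish among them. The proof, in Section~S3, shows that the values $h_\pi(\xi)$ are spread over the range of $t_T$ down to the scale $2^{-T}$.

\subsection{Dense graphs}

In a dense graph, a constant fraction of the edges can carry a binary choice.

\begin{theorem}[Dense graphs]\label{thm:dense}
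For each $m\ge1$ there are a covariance graph $D_m$ on $p=5m+2$ vertices, with at most $11m^2$ edges, and a box of its covariances, with side lengths at least $cp^{-3}$ and eigenvalues in $[0.8,1.2]$, such that the following hold when $\Sigma^*$ is uniform on the box.

\textup{(i)} With probability at least $c$, $\Delta_1\le e^{-m^2/8}$.

\textup{(ii)} There are $2^{m^2}$ generically identifiable graphs, each with one edge fewer than $D_m$ and with an absolutely continuous parameter distribution on $\K$, for which, in the notation above,
\[
\overline\PP(E)\le C\sqrt{\PP_0(E)}+0.1+C\sqrt n\,e^{-m^2/8}
\]
for every event $E$.
\end{theorem}

The last equation of these competitors is a random subset sum with $m^2$ terms (Section~S4). The sample size must therefore be exponential in the number of edges, which is now of order $p^2$.

\section{Upper bounds}\label{sec:upper}

\subsection{Unrestricted competitors}

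\begin{assumption}[Random ancestral model]\label{ass:random}
The graph $G^*$ is ancestral, and each vertex has at most $d$ parents. Its $N=p+e^*$ free parameters have a joint density bounded by $\kappa^N$, where $\kappa\ge2$. Almost surely $\theta^*\in\K$ and $M^{-1}I\preceq\Sigma^*\preceq MI$.
\end{assumption}

Put $\Lambda=\log\kappa$ if $G^*$ is a covariance graph, and $\Lambda=\log(p\kappa)$ otherwise.

\begin{theorem}[Quantitative generic identification]\label{thm:upper}
Under Assumption~\ref{ass:random}, for $0<\delta\le(Cp)^{-4}$ and $k\ge1$,
\[
\pr(\Delta_k<\delta)\le e^{CN\Lambda}\delta^k,\qquad
\pr(\Delta_0<\delta)\le e^{CN\Lambda}\delta^{1/(8d+4)}.
\]
\end{theorem}

The competitors may have bows and arbitrary degrees, and their equality constraints may have very high degree. The proof avoids those constraints by working in the parameter space of the competitor. If a competitor fits a random $\Sigma^*$ with appreciable probability, then an appreciable volume of its parameters nearly satisfies the constraints of $G^*$. Those constraints have low degree, so they bound this volume (Section~S5).

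\begin{corollary}[Sufficient sample size]\label{cor:upper}
Under Assumption~\ref{ass:random}, use the edge-count penalty with $\lambda=n^{-1/2}$, and let $n\ge(Cp)^{32}$. With probability at least $1-Cp^2n^{-1/2}-e^{-N}$,
\[
0\le e^*-e(\widehat G)\le\frac{CN\Lambda}{\log n},
\]
and, if $\log n\ge C(d+1)N\Lambda$, then also $\V_{\widehat G}=\V_{G^*}$.
\end{corollary}

For the uniform distribution on $\cB$ with fixed $\rho$, we have $d=0$, $N\le5p$ and $\kappa=50/\rho$. Corollaries~\ref{cor:fail} and~\ref{cor:upper} then give, for $n\geq(Cp)^{32}$ and with probability tending to one as $p\to\infty$,
\[
\frac{p}{10\log n}-3\ \le\ e^*-e(\widehat G)\ \le\ \frac{C_\rho\,p}{\log n}.
\]
The class is selected once $\log n\ge C_\rho p$. The same estimator has at most $e^*-1$ edges with high probability under each $\PP_\pi$, by the first step in the proof of Corollary~\ref{cor:upper}. It therefore solves the testing problem of Theorem~\ref{thm:lower}(i) at the optimal order of $\log n$. For $D_m$, the upper bound on $\log n$ is of order $p^2\log p$, against the lower bound of order $p^2$.

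\subsection{Bow-free competitors}

\begin{proposition}[Selection without bows]\label{prop:bowfree}
There is an absolute constant $\rho_0>0$ with the following property. Let $G^*$ be a covariance graph of maximum degree at most eight. Let $\Sigma^*\in\M_{G^*}$ have variances in $[0.9,1.1]$ and edge covariances in $[\rho,12\rho]$, where $\rho\le\rho_0$. Let $H$ be bow-free, with maximum degree at most eight and $e(H)\le e^*$. If some member of $\M_H$ is within $\rho^3$ of $\Sigma^*$ in every entry, then $\V_H=\V_{G^*}$.
\end{proposition}

The proposition applies throughout $\cB$ when $\rho\le\rho_0$. Among the bow-free graphs of maximum degree at most eight, select a sparsest one whose model comes within $\rho^3/2$ of $S$ in every entry. By Bernstein's inequality and a union bound, $S$ is within $\rho^3/2$ of $\Sigma^*$ in every entry with probability at least $1-1/p$ once $n\ge C\rho^{-6}\log p$. On that event the selected graph is in the generating class. For the same covariances and the same degree bound, admitting bows thus raises the sample size from logarithmic to exponential.

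\section{Discussion}\label{sec:discussion}

At the population level, competitors with bows do no harm to the sparsest-representation rule. In a finite sample they supply exponentially many models, each of which saves an edge, and one of these can fit almost perfectly. In our examples the generating model has no causal effects, while the sparser model has many large, identified effects and satisfies its overidentifying restriction to high accuracy. A good fit found by searching over graphs with bows is therefore weak evidence for the class that was found.

Our results do not conflict with consistency for fixed $p$. The lower bounds concern particular graphs and parameter boxes, and many graphs may be much easier. They also concern the algebraic class and the edge count, and they do not rule out learning the Markov class from fewer observations.

\textit{Nonancestral generating graphs.} Theorem~\ref{thm:upper} uses the fact that ancestral models have constraints of low degree. We do not know whether a singly exponential sample size suffices for every bow-free generating graph.

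\textit{Bow-free competitors.} Proposition~\ref{prop:bowfree} treats weak positive covariances. It is natural to ask whether polynomially many observations suffice whenever the generating graph and its competitors are all bow-free with bounded degree and the parameters are random.

\textit{Dense graphs.} A factor of $\log p$ remains between the two bounds on $\log n$.

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:nested}]
The matrices $F$ such that $F_{wv}\ne0$ only if $\nb(w)\subseteq\nb(v)$ form an algebra. It contains $I-B$ and $(I-B)^{-1}=\sum_jB^j$. Take such an $F$ and $W\in\cL_G$. A nonzero term $F_{wu}W_{ww'}F_{w'v}$ of $(F^TWF)_{uv}$ has $w'\in\nb(w)\subseteq\nb(u)$, so $u\in\nb(w')\subseteq\nb(v)$. Hence $F^TWF\in\cL_G$.
\end{proof}

The quantity $D(S,\Sigma)=\ell_S(\Sigma)-\ell_S(S)$ is the Kullback--Leibler divergence of $N(0,S)$ from $N(0,\Sigma)$. It equals $\frac12\sum_i(\mu_i^{-1}-1+\log\mu_i)$, where the $\mu_i$ are the eigenvalues of $S^{-1/2}\Sigma S^{-1/2}$. Each summand is comparable to $(\mu_i-1)^2$ on $[1/2,2]$ and is bounded away from zero elsewhere. So if the eigenvalues of $S$ lie in $[1/(2M),2M]$, and either $D(S,\Sigma)\le c$ or $\|\Sigma-S\|_F\le c$, then
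\begin{equation}\label{eq:kl}
C^{-1}\|\Sigma-S\|_F^2\le D(S,\Sigma)\le C\|\Sigma-S\|_F^2.
\end{equation}

The gradient of $\ell_S$ is $\frac12\Sigma^{-1}(\Sigma-S)\Sigma^{-1}$. If $\Sigma,\Sigma'\succeq0.8I$, and both $\|S-\Sigma\|_F$ and $\|\Sigma'-\Sigma\|_F$ are at most $1/2$, this gradient has Frobenius norm at most one on the segment from $\Sigma$ to $\Sigma'$. Hence
\begin{equation}\label{eq:lip}
|\ell_S(\Sigma')-\ell_S(\Sigma)|\le\|\Sigma'-\Sigma\|_F.
\end{equation}

\section{Proofs for Section~\ref{sec:approx}}

\paragraph{Bounds on the box.}
Let $\bar\psi^\beta(s)=2+(2\beta-1)/3-\frac23(s-2)$. This is $\psi_i^{\alpha\beta}$ at the central values in Definition~\ref{def:ladder}. For $s\in[0.9,3.1]$ we have $\bar\psi^\beta(s)\in[0.93,3.07]$, so throughout $\cB$
\begin{equation}\label{eq:close}
|\psi_i^{\alpha\beta}(s)-\bar\psi^\beta(s)|\le\frac{0.01\,(1+3.1+3.07)}{2.99}<0.025,
\qquad 0.66\le\frac{b_i^\beta}{g_i^\alpha}\le0.68.
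\end{equation}
Thus every $\psi_i^{\alpha\beta}$ maps $[0.9,3.1]$ into itself. Also $t_i/f_i^\alpha\in[1.32,2.68]$. For every word, therefore, all the $s_i$ in \eqref{eq:recursion} lie in $[0.9,3.1]$, and $0<h_\pi<10\rho$.

A matrix in $\cL_{L_T}$ with variances in $[0.9,1.1]$ and other entries at most $11.01\rho$ in magnitude has eigenvalues in $[0.8,1.2]$, by Gershgorin's theorem. The directed edges of our competitors form a matching, so $\|B\|\le3.1$ and $(I-B)^{-1}=I+B$. For such a matrix $\Sigma$, the eigenvalues of $(I-B)^T\Sigma(I-B)$ lie in $[0.8/4.1^2,\,1.2\cdot4.1^2]\subset[1/25,25]$. All the representations constructed below thus belong to $\K$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Fix an interval $\{j,\dots,k\}$ of length $l$, and put
\[
U=[1.2,2.8],\qquad U_0=[1.2,2.1],\qquad U_1=[1.9,2.8].
\]
Evaluating \eqref{eq:close} at the endpoints of $U$ shows that $\psi_i^{\alpha\beta}(U)\supseteq U_\beta$ for all $i,\alpha,\beta$. We also use the following observation. If $z^0,z^1\in U$ and $|z^0-z^1|\le0.1$, then $z^\alpha\in U_\alpha$ for some $\alpha$: take $\alpha=1$ if $z^1\ge2$, and $\alpha=0$ otherwise.

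We choose letters $\pi_i$ and points $z_i\in U_{\pi_i}$ backward from $i=k$. The two numbers $z^\alpha=t_k/f_k^{1-\alpha}$ lie in $U$ and differ by less than $0.02$. The observation gives $\pi_k$ with $z_k=t_k/f_k^{1-\pi_k}\in U_{\pi_k}$.

Suppose $\pi_{i+1}=\beta$ and $z_{i+1}\in U_\beta$ have been chosen. For each $\alpha$ there is $z^\alpha\in U$ with $\psi_i^{\alpha\beta}(z^\alpha)=z_{i+1}$. By \eqref{eq:close},
\[
\tfrac23|z^0-z^1|=|\bar\psi^\beta(z^0)-\bar\psi^\beta(z^1)|\le0.05,
\]
so the observation applies. It gives $\pi_i$ with $z_i=z^{\pi_i}\in U_{\pi_i}$.

The sequences $(s_i)$ and $(z_i)$ follow the same affine maps and both start in $U$. Hence $|s_k-z_k|\le1.6\,(0.68)^{l-1}$, and
\[
|h_\pi-t_k|=f_k^{1-\pi_k}|s_k-z_k|\le5\rho\,(0.68)^{l-1}.
\]

Apply this to $q$ disjoint intervals of length $l$. Form $\Sigma'$ from $\Sigma^*$ by replacing $t_k$ with $h_\pi$ at the right endpoint of each interval. The recursions \eqref{eq:recursion} do not involve the replaced entries. Let $B$ contain the coefficients from all the intervals, and put $\Omega=(I-B)^T\Sigma'(I-B)$. By Lemma~\ref{lem:nested}, $\Omega\in\cL_{L_T}$. By \eqref{eq:recursion} and \eqref{eq:constraint}, it vanishes on $l+1$ edges in each interval, while $B$ has $l$ nonzero entries in each. So $\theta=(B,\Omega)$ has at most $e^*-q$ edges, and
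\[
\|\Phi(\theta)-\Sigma^*\|_F\le\sqrt{2q}\cdot5\rho\,(0.68)^{l-1}\le\sqrt q\,(0.68)^l.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fail}]
(i) Put $R=\log(p/\lambda)\ge\log12$ and $l=\lceil2.6R\rceil$. Then $l\le3.1R$ and $(0.68)^l\le\lambda/p$. With $q=\lfloor T/l\rfloor$, there is $\theta\in\K$ with $e(\theta)\le e^*-q$ and $\|\Phi(\theta)-\Sigma^*\|_F\le\lambda$. This is Theorem~\ref{thm:approx} if $l\le T$; otherwise $q=0$ and we take $\theta=\theta^*$. Compare $\widehat\theta$ with $\theta$, using \eqref{eq:lip}, $P(\theta)\le e(\theta)$ and $\ell_S(\Phi(\widehat\theta))\ge\ell_S(S)$. This gives
\[
\lambda\,e(\widehat G)\le\lambda P(\widehat\theta)\le A(S)+\lambda+\lambda(e^*-q).
\]
The claim follows from $A(S)\le\lambda$ and $q\ge p/(10R)-1$.

(ii) Suppose a minimizer $\widehat\theta$ has a graph equivalent to $L_T$. Then $\widehat\Sigma=\Phi(\widehat\theta)\in\cL_{L_T}$ and $e(\widehat\theta)\ge e^*$. Comparison with $\theta^*$ gives $D(S,\widehat\Sigma)\le A(S)$, so \eqref{eq:kl} yields $\|\widehat\Sigma-S\|_F\le C\|S-\Sigma^*\|_F$. For small enough $c$ we get $\widehat\Sigma\in\cB$ and $\|\widehat\Sigma-S\|_F\le1/2$. Apply Theorem~\ref{thm:approx} to $\widehat\Sigma$ with $l=T$. By \eqref{eq:lip}, the resulting parameter lowers the criterion by at least $\lambda-(0.68)^T>0$, a contradiction.
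\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

The following lemma serves both lower bounds. Let $\Sigma(\xi,t)$ be a symmetric matrix with one off-diagonal entry $t$ and remaining coordinates $\xi$. Let $\xi$ be uniform on a box, let $\pi,\pi'$ be uniform on a finite set, and let these three be independent. Given an interval $J$, functions $h_\pi(\xi)$ and $\delta>0$, let $\PP_0$, $\PP_\pi$ and $\QQ_\pi$ be the laws of the sample when, respectively, $t$ is uniform on $J$, $t=h_\pi$, and $t$ is uniform on $J_\pi=[h_\pi-\delta,h_\pi+\delta]$. Assume that all the matrices involved have eigenvalues in $[0.8,1.2]$. By \eqref{eq:kl}, Pinsker's inequality and convexity of total variation,
\begin{equation}\label{eq:tv}
|\PP_\pi(E)-\QQ_\pi(E)|\le C\sqrt n\,\delta\qquad\text{for every event }E.
\end{equation}

\begin{lemma}\label{lem:mixture}
Suppose $\pr(J_\pi\not\subseteq J)\le\varepsilon$ and $\pr(|h_\pi-h_{\pi'}|\le2\delta)\le K\delta/|J|$. Then
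\[
\overline\PP(E)\le\sqrt{K\,\PP_0(E)/2}+\varepsilon+C\sqrt n\,\delta.
\]
Moreover, if $t$ is uniform on $J$ and independent of $\xi$, then $\min_\pi|h_\pi(\xi)-t|\le\delta$ with probability at least $2(1-\varepsilon)^2/K$.
\end{lemma}

\begin{proof}
Draw $\pi$ and $\xi$, and then draw $t$ uniformly from $J_\pi$. On the set $\{t\in J\}$, the law of $(\xi,t)$ has density
\[
W(\xi,t)=\frac{|J|}{2\delta}\,\pr(t\in J_\pi\mid\xi)
\]
with respect to the uniform law. Write $\mathbb E_0$ for expectation under the uniform law. Then $\mathbb E_0W\ge1-\varepsilon$, and
\[
\mathbb E_0W^2\le\frac{|J|}{4\delta^2}\,\mathbb E|J_\pi\cap J_{\pi'}|
\le\frac{|J|}{2\delta}\,\pr(|h_\pi-h_{\pi'}|\le2\delta)\le\frac K2.
\]
By the Cauchy--Schwarz inequality, the average of $\QQ_\pi(E)$ over $\pi$ is at most $\sqrt{K\PP_0(E)/2}+\varepsilon$. Together with \eqref{eq:tv}, this is the first claim. The second follows from $\mathbb E_0\mathbf 1\{W>0\}\ge(\mathbb E_0W)^2/\mathbb E_0W^2$.
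\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $t=t_T$ and $J=[4\rho,8\rho]$. We have $\bar\psi^1(\bar\psi^1(s))-2=\frac19+\frac49(s-2)$. For $\pi\in\Pi$, \eqref{eq:close} therefore gives
\[
|s_T-2|\le\tfrac19+\tfrac49\cdot1.1+\tfrac53\cdot0.025<0.642.
\]
Hence $h_\pi\in[4.04\rho,7.96\rho]$, and $J_\pi\subseteq J$ whenever $\delta\le0.04\rho$.

Let $\pi\ne\pi'$, and let $i\le T-2$ be the last position at which they differ. The coordinate $a_i^{\pi_i\pi_{i+1}}$ does not occur in $h_{\pi'}$. The function $h_\pi$ is affine in this coordinate, with slope of magnitude at least $0.99\,(0.66)^{T-1-i}$ by \eqref{eq:recursion} and \eqref{eq:close}. The coordinate is uniform on an interval of length $\rho/50$, independently of the others. For this pair of words, then,
\begin{equation}\label{eq:pair}
\pr(|h_\pi-h_{\pi'}|\le2\delta)\le C(\delta/\rho)\,(0.66)^{-(T-1-i)}.
\end{equation}

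(i) For two random words, the last difference is at position $i$ with probability $2^{-(T-1-i)}$, and the words agree with probability $2^{2-T}$. Since $2\cdot0.66>1$, summing \eqref{eq:pair} gives
\[
\pr(|h_\pi-h_{\pi'}|\le2\delta)\le C\delta/\rho+2^{2-T}.
\]
Apply Lemma~\ref{lem:mixture} with $\delta=\rho2^{-T}$, $\varepsilon=0$ and a constant $K$.

(ii) After its denominators are cleared, equation \eqref{eq:constraint} holds on $\V_{H_\pi}$. The denominators do not vanish on $\cB$, so $\V_{H_\pi}\cap\cB$ is the graph of the function $h_\pi$. By \eqref{eq:pair} these functions are distinct, and so are the varieties.

The events $E_\pi=\{\V_{\widetilde G}=\V_{H_\pi}\}$ are therefore disjoint. For $\delta\le0.04\rho$ we have $\QQ_\pi\le\{|J|/(2\delta)\}\PP_0$. With \eqref{eq:tv},
\[
\frac1{|\Pi|}\sum_\pi\PP_\pi(E_\pi)\le\frac{2\rho}{\delta}\,2^{2-T}+C\sqrt n\,\delta.
\]
Take $\delta=\rho\,n^{-1/4}2^{-T/2}$, which is at most $0.04\rho$ because $T\ge10$.
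\end{proof}

\section{Proof of Theorem~\ref{thm:dense}}

\paragraph{The graphs.}
The vertices of $D_m$ are $u_k^0,u_k^1,x_k$ for $1\le k\le m$, then $y_l,z_l$ for $1\le l\le m$, and finally $v$ and $w$. Its bidirected edges join
\begin{itemize}
\item $x_k$ to $u_k^0$, $u_k^1$, $v$ and every $y_l$;
\item $z_l$ to $y_l$, $v$ and $w$;
\item $y_l$ to $v$, every $u_k^\alpha$ and every other $y_{l'}$;
\item $v$ to $w$.
\end{itemize}
There are $3.5m^2+6.5m+1\le11m^2$ edges. We have $\nb(x_k)\subseteq\nb(y_l)$ and $\nb(z_l)\subseteq\nb(v)$.

For $\pi\in\{0,1\}^{m\times m}$, form $H_\pi$ by adding all edges $x_k\to y_l$ and $z_l\to v$, with coefficients $s_{kl}$ and $r_l$. Then delete all edges $u_k^{\pi_{kl}}\leftrightarrow y_l$, all edges $y_l\leftrightarrow v$, and $v\leftrightarrow w$. This saves one edge, and Lemma~\ref{lem:nested} applies.

Write $a_{kl}^\alpha=\sigma(u_k^\alpha,y_l)$, $g_l=\sigma(y_l,v)$ and $t=\sigma(v,w)$. As in Section~\ref{sec:ladder}, the deleted edges give
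\[
s_{kl}=\frac{a_{kl}^{\pi_{kl}}}{\sigma(u_k^{\pi_{kl}},x_k)},\qquad
r_l=\frac{g_l-\sum_ks_{kl}\,\sigma(x_k,v)}{\sigma(y_l,z_l)},\qquad
t=h_\pi:=\sum_lr_l\,\sigma(z_l,w).
\]
Thus $H_\pi$ is generically identifiable, and the coordinates $\xi$ other than $t$ parametrize its model where the denominators are nonzero.

\paragraph{The box.}
Put $\rho=1/(200p)$ and $\tau=\rho/m^2$. Let the variances range over $[0.9,1.1]$, the entries $a_{kl}^\alpha$ and $g_l$ over $[-\tau,\tau]$, the entry $t$ over $J=[-10m\tau,10m\tau]$, and all other edges over $[\rho,2\rho]$. Take $\delta=m\tau e^{-m^2/8}$.

Then $|s_{kl}|\le m^{-2}$, $|r_l|\le3/m$ and $|h_\pi|\le6\rho$. Every off-diagonal entry that occurs has magnitude at most $10\rho$, so all eigenvalues lie in $[0.8,1.2]$. Since $B^2=0$ and $\|B\|_F\le\sqrt{10}$, we have $\|I\pm B\|\le4.2$, and the parameter of $H_\pi$ lies in $\K$.

\paragraph{The second moment.}
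We have
\[
h_\pi=\sum_l\mu_l\Big(g_l-\sum_k\nu_k^{\pi_{kl}}a_{kl}^{\pi_{kl}}\Big),\qquad
\mu_l=\frac{\sigma(z_l,w)}{\sigma(y_l,z_l)},\quad
\nu_k^\alpha=\frac{\sigma(x_k,v)}{\sigma(u_k^\alpha,x_k)},
\]
with $\mu_l,\nu_k^\alpha\in[1/2,2]$. Condition on these ratios and on $\pi,\pi'$. Then $h_\pi$ has mean zero and variance at most $7m^2\tau^2$. By Chebyshev's inequality, $\pr(|h_\pi|>9m\tau)\le0.1$, so Lemma~\ref{lem:mixture} may be used with $\varepsilon=0.1$.

By Hoeffding's inequality, $\pi$ and $\pi'$ differ in at least $m^2/4$ positions, except with probability at most $e^{-m^2/8}$. When they do, $h_\pi-h_{\pi'}$ is conditionally a sum of independent uniform variables with variance at least $m^2\tau^2/96$. Such a sum has a log-concave density. A log-concave density on the line is bounded by the reciprocal of its standard deviation \citep[Lemma~5.5]{lovasz2007}. Hence
\[
\pr(|h_\pi-h_{\pi'}|\le2\delta)\le\frac{40\delta}{m\tau}+e^{-m^2/8}=\frac{820\,\delta}{|J|}.
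\]
The first conclusion of Lemma~\ref{lem:mixture} gives part~(ii). The second gives $\Delta_1\le\sqrt2\,\delta\le e^{-m^2/8}$ with probability at least $c$, which is part~(i).\qed

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:upper}}

We need an elementary bound on the small values of a polynomial.

\begin{lemma}\label{lem:poly}
Let $F$ be a nonzero polynomial in $N$ variables with integer coefficients and degree at most $k\geq1$ in each variable. For $R\ge1$,
\[
\int_{[-R,R]^N}|F|^{-1/(2k)}\le(4R)^N.
\]
\end{lemma}

\begin{proof}
As a polynomial in its last variable, $F=F_0\prod_{i\le j}(x-\zeta_i)$ wherever $F_0\neq0$. Here $j\le k$, and $F_0$ is a nonzero integer polynomial in the other variables with the same degree bound. For every complex $\zeta$ we have $\int_{-R}^R|x-\zeta|^{-1/2}\,dx\le4\sqrt R$. H\"older's inequality with $k$ factors gives $\int_{-R}^R|F|^{-1/(2k)}\,dx\le4R\,|F_0|^{-1/(2k)}$. Now use induction, which ends at a nonzero integer.
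\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\omega_r$ be the volume of the unit ball in $\mathbb R^r$, so that $\omega_{r+1}\le2\omega_r$. Let $\mathcal S$ be the set of covariances of those parameters of $G^*$ that satisfy the bounds in Assumption~\ref{ass:random}.

For a graph $H$ with $N'=p+e(H)\le N$, let $Z_H\subset\mathbb R^{N'}$ consist of the parameters in $\K$ that are supported in $H$ and whose covariance is within $\delta$ of $\mathcal S$. Say that $H$ \emph{fits} if one of these covariances is within $\delta$ of $\Sigma^*$.

\emph{Step 1: conditioning.} On $Z_H$ the covariance has eigenvalues in $[1/(2M),2M]$. The identity $\Omega=(I-B)^T\Sigma(I-B)$ then bounds the spectral norms of $I-B$ and its inverse by $\sqrt2M$. Hence there is a neighborhood of $Z_H$, of Euclidean radius $c$, on which these norms are at most $C$ and the covariance has eigenvalues in $[1/(4M),4M]$. Because $\|XY\|_F\le\|X\|\|Y\|_F$, the first and second derivatives of $\Phi$ on this neighborhood have norm at most $C$, with the Frobenius norm on the target. We choose the constant in the bound on $\delta$ so that $\sqrt\delta$ is less than this radius.

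\emph{Step 2: the generating model.} For $\Sigma\succ0$, let $\widehat\eta_v(\Sigma)$ be the coefficient vector of the residual of $X_v$ after regression on its parents $\pa(v)$ in $G^*$. Since $G^*$ is ancestral, each error is uncorrelated with the parents of its vertex. So $\widehat\eta_v(\Phi(\theta))=\eta_v$ for every $\theta$ supported in $G^*$. It follows that $\Sigma\in\M_{G^*}$ if and only if
\begin{equation}\label{eq:member}
\widehat\eta_u^T\Sigma\,\widehat\eta_v=0\qquad\text{for all $u\neq v$ not joined by a bidirected edge.}
\end{equation}
For two matrices $\Sigma$ and $\Sigma'$, subtracting the normal equations gives
\begin{equation}\label{eq:normal}
\Sigma_{\pa(v),\pa(v)}(\widehat\eta_v-\widehat\eta_v')_{\pa(v)}=\{(\Sigma'-\Sigma)\widehat\eta_v'\}_{\pa(v)}.
\end{equation}
On $\mathcal S$, summing squares over $v$ yields
\[
\|B-B'\|_F\le M\|(\Sigma'-\Sigma)(I-B')\|_F\le C\|\Sigma-\Sigma'\|_F,
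\]
and a bound of the same form follows for $\Omega$. The parameter is thus a $C$-Lipschitz function on $\mathcal S$. Consequently, $\Sigma^*$ lies in a given Frobenius ball of radius $r$ with probability at most $\omega_N(C\kappa r)^N$.

\emph{Step 3: reduction to a volume.} Let $Z_H^+$ be the $\delta$-neighborhood of $Z_H$. A maximal $\delta$-separated subset of $Z_H$ has at most $\vol(Z_H^+)/\{\omega_{N'}(\delta/2)^{N'}\}$ points. If $H$ fits, then $\Sigma^*$ is within $C\delta$ of the covariance of one of these points. By Step~2,
\begin{equation}\label{eq:volume}
\pr(H\text{ fits})\le(C\kappa)^N\,\delta^{N-N'}\vol(Z_H^+).
\end{equation}
Since $Z_H^+\subseteq[-2M,2M]^{N'}$, the right side is at most $(C\kappa)^N\delta^{e^*-e(H)}$.

\emph{Step 4: competitors with $e^*$ edges.} Let $e(H)=e^*$ and $\V_H\ne\V_{G^*}$. We show that
\begin{equation}\label{eq:equal}
\pr(H\text{ fits})\le(C\kappa)^N\delta^{1/(8d+4)}.
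\end{equation}

Suppose first that $\M_H\not\subseteq\M_{G^*}$, so that \eqref{eq:member} fails somewhere on $\M_H$ for some pair $u,v$. By Cramer's rule,
\[
F(\Sigma)=\det\Sigma_{\pa(u),\pa(u)}\cdot\det\Sigma_{\pa(v),\pa(v)}\cdot\widehat\eta_u^T\Sigma\,\widehat\eta_v
\]
is an integer polynomial of degree at most $2d+1$. By acyclicity, each entry of $\Phi$ is an integer polynomial of degree at most two in each parameter of $H$. So $F\circ\Phi$ is a nonzero integer polynomial of degree at most $4d+2$ in each of them.

On the matrices with eigenvalues in $[1/(4M),4M]$, the vectors $\widehat\eta_v$ have norm at most $C$. By \eqref{eq:normal}, the left side of \eqref{eq:member} is $C$-Lipschitz there, and it vanishes on $\mathcal S$. Hence $|F\circ\Phi|\le C^{d+1}\delta$ on $Z_H^+$. Lemma~\ref{lem:poly} and Markov's inequality give $\vol(Z_H^+)\le C^N\delta^{1/(8d+4)}$, and \eqref{eq:volume} gives \eqref{eq:equal}.

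Suppose instead that $\M_H\subseteq\M_{G^*}$. Then $\V_H$ is a proper subvariety of $\V_{G^*}$, so the derivative of $\Phi$ on the parameters of $H$ has rank at most $N-1$ everywhere. Cover $Z_H$ by at most $C^N/(\omega_N\delta^{N/2})$ balls of radius $\sqrt\delta$ with centers in $Z_H$. By Step~1 and Taylor's theorem, the image of each ball is within $C\delta$ of a flat disc of radius $C\sqrt\delta$ and dimension at most $N-1$. Such a disc is covered by $C^N\delta^{-(N-1)/2}$ balls of radius $\delta$. Step~2 now gives $\pr(H\text{ fits})\le(C\kappa)^N\delta^{1/2}$, which implies \eqref{eq:equal}.

At most $(2p^2)^{e^*}$ graphs have at most $e^*$ edges. A union bound with Steps~3 and~4 proves the theorem with $\Lambda=\log(p\kappa)$.

\emph{Step 5: covariance graphs.} Let $G^*$ be a covariance graph. Call an edge of $H$ \emph{foreign} if its endpoints are nonadjacent in $G^*$. We claim that if $H$ has $j$ foreign edges, then
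\begin{equation}\label{eq:foreign}
\vol(Z_H^+)\le C^N\delta^{j/2}.
\end{equation}
On $Z_H^+$, every pair joined by a foreign edge has $|\sigma_{uv}|\le C\delta$. Number the vertices in a topological order of $H$, and assign each parameter to its later endpoint. For $u<v$,
\[
\sigma_{uv}=\sum_{w<v}\sigma_{uw}B_{wv}+\sum_{w<v}\{(I-B)^{-1}\}_{wu}\,\Omega_{wv}.
\]
The coefficients of $B_{wv}$ and $\Omega_{wv}$ here depend only on parameters assigned to vertices before $v$.

At least $j/2$ of the foreign edges are of one type. Let $Q_v$ be the set of earlier vertices joined to $v$ by a foreign edge of that type. The vector $(\sigma_{uv})_{u\in Q_v}$ is an affine function of the parameters on these $|Q_v|$ edges. For directed edges its linear part is $\Sigma_{Q_v,Q_v}$, whose determinant is at least $(4M)^{-|Q_v|}$ on $Z_H^+$. For bidirected edges its linear part is unitriangular. In either case, once the earlier parameters and the other parameters of $v$ are fixed, these $|Q_v|$ parameters range over a set of volume at most $(C\delta)^{|Q_v|}$. Fubini's theorem, applied from the last vertex to the first, gives \eqref{eq:foreign}.

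At most $6^{e^*}(2p^2)^j$ graphs have $j$ foreign edges, and $2p^2\delta^{1/2}\le1/2$. Summing \eqref{eq:volume} with \eqref{eq:foreign} over $j\ge0$ gives $\pr(\Delta_k<\delta)\le(C\kappa)^N\delta^k$. For $\Delta_0$, the graphs with $j\ge1$ contribute at most $(C\kappa)^Np^2\delta^{1/2}$. The at most $6^{e^*}$ graphs with $j=0$ are covered by Steps~3 and~4. Since $p^2\le C^N$ and $\kappa\ge2$, the theorem holds with $\Lambda=\log\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:upper}]
Given $\Sigma^*$, we have $\mathbb E\|S-\Sigma^*\|_F^2\le2M^2p^2/n$. By Markov's inequality and \eqref{eq:kl}, outside an event of probability $Cp^2n^{-1/2}$ we have $\|S-\Sigma^*\|_F^2\le\lambda$ and $A(S)<\lambda$. Comparison with $\theta^*$ then gives $e(\widehat\theta)\le e^*+A(S)/\lambda$, so $e(\widehat\theta)\le e^*$. This step does not use that $G^*$ is ancestral.

The same comparison gives $D(S,\Phi(\widehat\theta))\le A(S)+\lambda e^*\le N\lambda$. By \eqref{eq:kl} and $N\le p^2$,
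\[
\|\Phi(\widehat\theta)-\Sigma^*\|_F\le Cp\,n^{-1/4}<\delta,\qquad\text{where }\delta=n^{-1/8}\le(Cp)^{-4}.
\]
Let $k$ be the least positive integer for which the first bound of Theorem~\ref{thm:upper} is at most $e^{-N}/2$. Then $k-1\le CN\Lambda/\log n$, and $\Delta_k\ge\delta$ implies $e^*-e(\widehat\theta)\le k-1$. If $\log n\ge C(d+1)N\Lambda$, the second bound is also at most $e^{-N}/2$, and $\Delta_0\ge\delta$ implies $\V_{\widehat G}=\V_{G^*}$.
\end{proof}

\section{Proof of Proposition~\ref{prop:bowfree}}

Let $\Sigma=\Phi(B,\Omega)\in\M_H$ be within $\rho^3$ of $\Sigma^*$ in every entry. Its variances lie in $[0.8,1.2]$, and its other entries are at most $13\rho$ in magnitude. Parents are taken in $H$, and the constants in $O(\cdot)$ are absolute.

We first show, along a topological order of $H$, that every edge $w\to v$ satisfies
\begin{equation}\label{eq:first}
|B_{wv}|\le20\rho,\qquad B_{wv}=\sigma_{wv}/\sigma_{ww}+O(\rho^2).
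\end{equation}
Since $H$ is bow-free, $\eta_w^T\Sigma\eta_v=0$ for $w\in\pa(v)$, that is,
\[
\sum_{w'\in\pa(v)}(\eta_w^T\Sigma)_{w'}B_{w'v}=(\eta_w^T\Sigma)_v.
\]
Use the degree bound and the first inequality in \eqref{eq:first} for the earlier vertices. The matrix of this system is then $\operatorname{diag}(\sigma_{ww})+O(\rho)$, and its right side is $\sigma_{wv}+O(\rho^2)$. The system has at most eight equations, so for small $\rho_0$ both parts of \eqref{eq:first} follow for $v$.

Let $u$ and $v$ be nonadjacent in $H$. Expanding $\eta_u^T\Sigma\eta_v=0$ with \eqref{eq:first} gives
\begin{equation}\label{eq:second}
\sigma_{uv}=\sum_{w\in\pa(u)\cup\pa(v)}\frac{\sigma_{uw}\sigma_{wv}}{\sigma_{ww}}+O(\rho^3).
\end{equation}
In particular $\sigma_{uv}=O(\rho^2)$, so $u$ and $v$ are nonadjacent in $G^*$. As $e(H)\le e^*$, the two graphs have the same adjacencies.

Now let $w\to v$ be an edge of $H$, and suppose some neighbor $u\ne v$ of $w$ is not adjacent to $v$. The left side of \eqref{eq:second} is at most $\rho^3$. On the right, the term for $w$ is at least $\rho^2/2$, and every other term is at least $-O(\rho^4)$, because $\Sigma^*$ has nonnegative entries. This is impossible for small $\rho_0$.

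Hence $\nb(w)\subseteq\nb(v)$ for every directed edge of $H$, and Lemma~\ref{lem:nested} gives $\V_H\subseteq\V_{G^*}$. Both varieties are irreducible of dimension $p+e^*$, so they are equal.\qed

\begin{thebibliography}{99}

\bibitem[Asiaee et~al.(2026)]{asiaee2026}
Asiaee, A., Pal, S., O'Quinn, J. and Long, J.~P. (2026). Identifying and estimating sparsest representations of linear Gaussian causal models with hidden confounding. arXiv:2611.39959.

\bibitem[Colombo et~al.(2012)]{colombo2012}
Colombo, D., Maathuis, M.~H., Kalisch, M. and Richardson, T.~S. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. \emph{Ann. Statist.} \textbf{40} 294--321.

\bibitem[Draisma et~al.(2013)]{draisma2013}
Draisma, J., Kuhnt, S. and Zwiernik, P. (2013). Groups acting on Gaussian graphical models. \emph{Ann. Statist.} \textbf{41} 1944--1969.

\bibitem[Drton and Richardson(2008)]{drton2008}
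Drton, M. and Richardson, T.~S. (2008). Graphical methods for efficient likelihood inference in Gaussian covariance models. \emph{J. Mach. Learn. Res.} \textbf{9} 893--914.

\bibitem[Evans(2020)]{evans2020}
Evans, R.~J. (2020). Model selection and local geometry. \emph{Ann. Statist.} \textbf{48} 3513--3544.

\bibitem[Ingster and Suslina(2003)]{ingster2003}
Ingster, Y.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

\bibitem[Jordan et~al.(2007)]{jordan2007}
Jordan, T., Pollicott, M. and Simon, K. (2007). Hausdorff dimension for randomly perturbed self affine attractors. \emph{Comm. Math. Phys.} \textbf{270} 519--544.

\bibitem[Kalisch and B\"uhlmann(2007)]{kalisch2007}
Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{J. Mach. Learn. Res.} \textbf{8} 613--636.

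\bibitem[Karmarkar et~al.(1986)]{karmarkar1986}
Karmarkar, N., Karp, R.~M., Lueker, G.~S. and Odlyzko, A.~M. (1986). Probabilistic analysis of optimum partitioning. \emph{J. Appl. Probab.} \textbf{23} 626--645.

\bibitem[Lov\'asz and Vempala(2007)]{lovasz2007}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} \textbf{30} 307--358.

\bibitem[Nowzohour et~al.(2017)]{nowzohour2017}
Nowzohour, C., Maathuis, M.~H., Evans, R.~J. and B\"uhlmann, P. (2017). Distributional equivalence and structure learning for bow-free acyclic path diagrams. \emph{Electron. J. Stat.} \textbf{11} 5342--5374.

\bibitem[Peres and Solomyak(1996)]{peres1996}
Peres, Y. and Solomyak, B. (1996). Absolute continuity of Bernoulli convolutions, a simple proof. \emph{Math. Res. Lett.} \textbf{3} 231--239.

\bibitem[Raskutti and Uhler(2018)]{raskutti2018}
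Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. \emph{Stat} \textbf{7} e183.

\bibitem[R\'enyi(1957)]{renyi1957}
R\'enyi, A. (1957). Representations for real numbers and their ergodic properties. \emph{Acta Math. Acad. Sci. Hungar.} \textbf{8} 477--493.

\bibitem[Richardson and Spirtes(2002)]{richardson2002}
Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. \emph{Ann. Statist.} \textbf{30} 962--1030.

\bibitem[Robins et~al.(2003)]{robins2003}
Robins, J.~M., Scheines, R., Spirtes, P. and Wasserman, L. (2003). Uniform consistency in causal inference. \emph{Biometrika} \textbf{90} 491--515.

\bibitem[Sankararaman et~al.(2019)]{sankararaman2019}
Sankararaman, K.~A., Louis, A. and Goyal, N. (2019). Stability of linear structural equation models of causal inference. In \emph{Proceedings of the 35th Conference on Uncertainty in Artificial Intelligence}.

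\bibitem[Schulman and Srivastava(2016)]{schulman2016}
Schulman, L.~J. and Srivastava, P. (2016). Stability of causal inference. In \emph{Proceedings of the 32nd Conference on Uncertainty in Artificial Intelligence}.

\bibitem[Spielman and Teng(2004)]{spielman2004}
Spielman, D.~A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM} \textbf{51} 385--463.

\bibitem[Uhler et~al.(2013)]{uhler2013}
Uhler, C., Raskutti, G., B\"uhlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. \emph{Ann. Statist.} \textbf{41} 436--463.

\bibitem[van de Geer and B\"uhlmann(2013)]{vandegeer2013}
van de Geer, S. and B\"uhlmann, P. (2013). $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. \emph{Ann. Statist.} \textbf{41} 536--567.

\bibitem[van Ommen and Mooij(2017)]{ommen2017}
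van Ommen, T. and Mooij, J.~M. (2017). Algebraic equivalence of linear structural equation models. In \emph{Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence}. arXiv:1807.03527.

\end{thebibliography}
\end{document}
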